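# An Entropy Law for the Perception-Robustness Tradeoff in Deterministic Image Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how unstable a deterministic restoration method must be in order to reach a given joint perceptual quality. Ohayon, Michaeli and Elad proved that its Lipschitz constant $L$ is at least $m_1/\sqrt{W_p}-m_2$, where $W_p$ is the Wasserstein distance between the true and the restored joint distributions. We replace this bound by an explicit inequality. For an $n$-dimensional signal, $m\le n$ measurements and conditional entropy power $\mathcal N(X|Y)$, every estimator satisfies
$$W_2^2\ \ge\ n\,\mathcal N(X|Y)\,(1+L^2)^{-m/n}.$$
The constant is exact: for many independent copies of any regular model with $n>3m$, the best estimators meet this bound as $L\to\infty$. In fixed dimensions with $n>(p+1)m$ and $m\geq2$, we determine the smallest possible Lipschitz constant, as $W_p\to0$, to within a factor $e^{1/m}$. We also show that the instability affects most inputs.

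## 1. Introduction

Super-resolution, deblurring and tomography all require recovering a signal $X$ from a measurement $Y$ that does not determine it. A deterministic estimator $\hat X=f(Y)$ should give outputs that look natural and agree with the measurement. Ohayon, Michaeli and Elad (2024) combined these two demands into the *joint perceptual index* $W_p(p_{X,Y},p_{\hat X,Y})$. Their main theorem says that for every non-invertible degradation and every $\gamma>0$ there are $m_1,m_2>0$ with
$$\operatorname{Lip}(f)\ \ge\ \frac{m_1}{\sqrt{W_p(p_{X,Y},p_{\hat X,Y})}}-m_2 \tag{1}$$
whenever the index is at most $\gamma$.

Inequality (1) shows that a tradeoff exists, but it does not locate the tradeoff curve. Even the correct exponent would not do so, because an unknown constant multiplying $W_p$ is then raised to a large power.

In this paper we find the constant, and show that it is governed by the entropy of the posterior. Our contributions are the following.

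1. We prove an explicit, non-asymptotic lower bound on $\operatorname{Lip}(f)$ in terms of conditional entropy (Theorem 4.1). It places no condition on the law of $Y$, and it covers both noisy and noiseless linear degradations.
2. For strongly undersampled problems we prove asymptotic upper and lower bounds with the same dependence on the model (Theorem 4.2). They determine the optimal Lipschitz constant up to a factor $e^{1/m}$ (Corollary 4.3).
3. We compute the exact limiting constant for independent copies of a model, and find that it equals the constant of Theorem 4.1 (Theorem 4.4).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states and illustrates the results. Sections 5 and 6 give a summary and the limitations. All proofs are in the appendices.

## 2. Motivation and Related Works

### 2.1 Tradeoffs in Image Restoration

Blau and Michaeli (2018) measured perceptual quality by a distance between distributions. Ohayon et al. (2023) showed that only posterior samplers combine perfect perceptual quality with perfect consistency. The bound (1) made this quantitative, and it is the closest earlier result to ours. Cohen et al. (2024) use conditional entropy power in a different tradeoff, between perception and uncertainty.

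### 2.2 Lipschitz Approximation and Quantization

Salmona et al. (2022) bound the Lipschitz constant of generators of multimodal laws. Order-optimal slopes for generators with a scalar input appear in the preprint arXiv:2612.36284. An elementary lower bound on the distance to a measure carried by a Lipschitz graph, of the same kind as (2) below, is used by Malamut and Sylvestre (2023). The exponent $n/m$ is the one a covering argument suggests, in the spirit of Shannon's (1949) dimension-changing maps. Our contribution concerns the constants.

Theorem 4.2 is an analogue of Zador's (1982) quantization formula. Its functional is a conditional version of the one found for equal-weight point sets by Dereich et al. (2013) and Quattrocchi (2024). Here the approximating measure must instead lie on a single Lipschitz graph and have a prescribed marginal.

### 2.3 Tools

Lemma A.1 is a weighted form of Mourtada's (2023) comparison theorem for the Wills functional, proved by Slepian-type interpolation. Aishwarya and Li (2025) prove related entropy comparisons. Lemma B.1 applies the continuous Kneser–Poulsen theorem of Csikós (1998) to a variant of the classical motion in Lemma 1 of Bezdek and Connelly (2002).

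Lemma C.1 is a finite-field version of the random lattice bound of Ordentlich (2025). Grid embeddings like Lemma C.2 are familiar from parallel computing (Kosaraju and Atallah, 1988). Dyadic cubes and shells are used for transport bounds by Dereich et al. (2013). We prove each of these lemmas in the form we need.

## 3. Problem Formulation

Let $X\in\mathbb R^n$ and $Y\in\mathbb R^m$ have joint law $P$, and let $P_Y$ be the law of $Y$. Densities, when they exist, are written $p_{X,Y}$, $p_Y$ and $p_{X|Y}$. Norms are Euclidean, logarithms are natural, $1\le p<\infty$, and $\omega_k$ is the volume of the unit ball in $\mathbb R^k$.

**Definition 3.1.** A model is *regular* if it has a joint density, $p_{X,Y}$ and $p_Y$ are continuous at almost every point, $p_Y$ is bounded, and all moments of $(X,Y)$ are finite.

For example, $Y=AX+\text{Gaussian noise}$ is regular whenever $p_X$ is continuous almost everywhere and has all moments. The support may be unbounded or disconnected. Only our upper bounds need regularity.

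### 3.1 Lipschitz Continuity

By Kirszbraun's theorem, a Lipschitz map on a subset of $\mathbb R^m$ extends to $\mathbb R^m$ with the same constant. We therefore take estimators to be defined everywhere. The distance to the graph of $f$ is
$$d_f(x,y)=\inf_{z\in\mathbb R^m}\big(|x-f(z)|^2+|y-z|^2\big)^{1/2}.$$

### 3.2 Joint Perceptual Quality

Let $P_f$ be the law of $(f(Y),Y)$ and write $W(f)=W_p(P,P_f)$. The tradeoff is described by either of the functions
$$\mathcal W_p(L)=\inf\{W(f):\operatorname{Lip}(f)\le L\},\qquad L^*(\gamma)=\inf\{\operatorname{Lip}(f):W(f)\le\gamma\}.$$
For $L$-Lipschitz $f$ we have
$$W(f)^p\ge\mathbb E\,d_f(X,Y)^p,\qquad |x-f(y)|\le\sqrt{1+L^2}\;d_f(x,y). \tag{2}$$
The first inequality holds because $P_f$ is carried by the graph. The second follows from $|x-f(y)|\le|x-f(z)|+L|y-z|$ and Cauchy–Schwarz.

### 3.3 Posterior Entropy

We write $h(X|Y)$ for the conditional differential entropy. The entropy power and the Rényi entropy of order $1-a$ are
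$$\mathcal N(X|Y)=\frac{e^{2h(X|Y)/n}}{2\pi e},\qquad h_{1-a}(X|Y)=\frac1a\log\mathbb E\big[p_{X|Y}(X|Y)^{-a}\big].$$

## 4. The Entropy Law

Our first result holds at every level of perceptual quality.

**Theorem 4.1.** *Let $1\le p\le2$. Let $\Pi$ be a $k\times n$ matrix with orthonormal rows such that $h(\Pi X|Y)$ is finite, and put*
$$\Delta=\Big(\frac{k}{ep}\Big)^{1/p}\big(\omega_k\,\Gamma(1+k/p)\big)^{-1/k}\,e^{h(\Pi X|Y)/k}.$$
*Then every deterministic estimator satisfies*
$$\operatorname{Lip}(f)^2\ \ge\ \Big(\frac{\Delta}{W(f)}\Big)^{2\max(1,\,k/m)}-1 .$$
*In particular, if $n\ge m$, $h(X|Y)$ is finite and $\operatorname{Lip}(f)\le L$, then*
$$W_2(P,P_f)^2\ \ge\ n\,\mathcal N(X|Y)\,(1+L^2)^{-m/n}. \tag{3}$$

*Proof.* See Appendix A.

For $p>2$ the bound for $p=2$ applies, since $W_p\ge W_2$. For a noiseless degradation $Y=AX$, take the rows of $\Pi$ to span $\ker A$. The right side of (3) is Shannon's lower bound on the distortion at rate $\frac m2\log(1+L^2)$. This rate is the capacity of $m$ Gaussian channels with signal-to-noise ratio $L^2$.

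The next result bounds the tradeoff from both sides.

**Theorem 4.2.** *Suppose that $(X,Y)$ has a density and $n>m$. Put $a=p/n$ and $Z=\mathbb E[p_{X|Y}(X|Y)^{-a}]$. Then*
$$\liminf_{L\to\infty}L^{pm/n}\,\mathcal W_p(L)^p\ \ge\ \frac1{1+a}\,\omega_n^{-a}Z. \tag{4}$$
*If the model is regular and $n>(p+1)m$, then also*
$$\limsup_{L\to\infty}L^{pm/n}\,\mathcal W_p(L)^p\ \le\ \frac{\pi a}{\sin\pi a}\,\omega_n^{-a}Z. \tag{5}$$

*Proof.* See Appendices B and C.

For $p\le2$, the dimension condition holds in noisy super-resolution by any factor of at least two.

**Corollary 4.3.** *For a regular model with $n>(p+1)m$ and $m\ge2$, every limit point as $\gamma\to0$ of the ratio*
$$L^*(\gamma)\Big/\Big(\frac{e^{h_{1-p/n}(X|Y)}}{\omega_n\gamma^n}\Big)^{1/m}$$
*lies in $[e^{-1/m},e^{1/m}]$.*

*Proof.* See Appendix D.

Thus $L^*(\gamma)^m$ is, up to a factor $e$, the effective volume of the posterior divided by the volume of a ball of radius $\gamma$. For a $32\times32$ color measurement, the corollary fixes the leading constant of $L^*$ to within $0.04\%$.

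The remaining gap disappears as the dimension grows. Let $\mathcal W_2^{(T)}$ be the tradeoff function for $T$ independent copies of $(X,Y)$, restored jointly.

**Theorem 4.4.** *For a regular model with $n>3m$ and finite $h(X|Y)$, the limit $\mathcal D(L)=\lim_{T\to\infty}\mathcal W_2^{(T)}(L)^2/T$ exists, and*
$$\lim_{L\to\infty}\ \frac{\mathcal D(L)}{n\,\mathcal N(X|Y)\,(1+L^2)^{-m/n}}=1 .$$

*Proof.* See Appendix D.

Consequently (3) becomes false if its right side is multiplied by any fixed number larger than one.

### 4.1 Toy Example

Let $X$ and $\xi$ be independent standard Gaussian vectors and $Y=AX+\xi$, where $A$ has orthonormal rows. Then $\mathcal N(X|Y)=2^{-m/n}$, and (3) reads
$$1+L^2\ge\tfrac12\,(n/W_2^2)^{n/m}.$$
Take $n=16m$, as in $4\times$ super-resolution, and ask only for $W_2^2\le n/4$. Then $L>46{,}000$ at every image size. Combining (2) with the minimum mean squared error gives only $L>1.69$.

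### 4.2 Adversarial Attacks on Typical Inputs

Ohayon et al. (2024) observed in experiments that the instability occurs near many inputs. Our method proves a statement of this kind.

**Proposition 4.5.** *In the setting of Theorem 4.1, suppose that the conditional density of $\Pi X$ is at most $e^{-h_\infty}$. Define $\Delta_\infty$ as $\Delta$, with $h_\infty$ in place of $h(\Pi X|Y)$. If a measurable $f$ is $L$-Lipschitz on a Borel set $A$, then*
$$P_Y(A)^{1+k/p}\le(1+L^2)^{\min(k,m)/2}\,\big(W(f)/\Delta_\infty\big)^k .$$

*Proof.* See Appendix A.

Take $A$ to be the set of inputs at which no perturbation is amplified by more than $L$. Its probability tends to zero with $W(f)$ whenever $L=o(W(f)^{-\max(1,k/m)})$.

### 4.3 Arbitrary Degradations

For completeness we record what (2) gives without any entropy assumption. Let $X'$ be a second posterior sample, independent of $X$ given $Y$, and put $\Delta_0=(\mathbb E|X-X'|^p)^{1/p}$. This number is positive exactly when the degradation is not invertible.

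**Proposition 4.6.** *For a non-invertible degradation, $\operatorname{Lip}(f)\ge\Delta_0/(2W(f))-1$. If $W(f_j)\to0$, then $\liminf_j\operatorname{Lip}(f_j)W(f_j)\ge\Delta_0$. For all $n\le m$ there is a model in which the latter bound is attained.*

*Proof.* See Appendix D.

The first claim implies (1), since $1/W\ge1/\sqrt{\gamma W}$ for $W\le\gamma$.

## 5. Summary

The Lipschitz constant needed for a given joint perceptual quality is bounded below by an explicit function of the posterior entropy. For regular, strongly undersampled problems, the optimal constant is determined up to a factor $e^{1/m}$ in the high-quality limit. For many independent copies it is determined exactly in that limit.

## 6. Limitations

We do not prove that the rescaled tradeoff in Theorem 4.2 converges in fixed dimension. The upper bound (5) needs a joint density and $n>(p+1)m$. For noiseless degradations, and for $m<n\le(p+1)m$, we prove only lower bounds.

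The estimators behind (5) are not practical algorithms, and we do not quantify how large $L$ must be. Our constants are specific to Euclidean norms, although the bounds transfer to other norms with changed constants.

## References

- Aishwarya, G. and Li, D. The Kneser–Poulsen phenomena for entropy. *Int. Math. Res. Not.*, 2025.
- Bezdek, K. and Connelly, R. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.* 553:221–236, 2002.
- Blau, Y. and Michaeli, T. The perception-distortion tradeoff. *CVPR*, 2018.
- Cohen, R., Kligvasser, I., Rivlin, E. and Freedman, D. Looks too good to be true: an information-theoretic analysis of hallucinations in generative restoration models. *NeurIPS*, 2024.
- Csikós, B. On the volume of the union of balls. *Discrete Comput. Geom.* 20:449–461, 1998.
- Dereich, S., Scheutzow, M. and Schottstedt, R. Constructive quantization: approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
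- Kosaraju, S. R. and Atallah, M. J. Optimal simulations between mesh-connected arrays of processors. *J. ACM* 35, 1988.
- Malamut, H. and Sylvestre, M. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. arXiv:2306.06940, 2023.
- Mourtada, J. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
- Ohayon, G., Adrai, T., Elad, M. and Michaeli, T. Reasons for the superiority of stochastic estimators over deterministic ones: robustness, consistency and perceptual quality. *ICML*, 2023.
- Ohayon, G., Michaeli, T. and Elad, M. The perception-robustness tradeoff in deterministic image restoration. *ICML*, 2024. arXiv:2311.09253.
- Ordentlich, O. The Voronoi spherical CDF for lattices and linear codes: new bounds for quantization and coding. arXiv:2506.19791, 2025.
- Quattrocchi, F. Asymptotics for optimal empirical quantization of measures. arXiv:2408.12924, 2024.
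- *Rate-optimal all-time Wasserstein generation by fixed ReLU recurrences.* arXiv:2612.36284, 2026.
- Salmona, A., De Bortoli, V., Delon, J. and Desolneux, A. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- Shannon, C. E. Communication in the presence of noise. *Proc. IRE* 37, 1949.
- Zador, P. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory* 28, 1982.

## A. Proof of Theorem 4.1

We begin with two lemmas. Below, $G$ and $G'$ are independent standard Gaussian vectors of the appropriate dimensions.

**Lemma A.1.** *Let $u_j\in\mathbb R^k$, $v_j\in\mathbb R^m$ and $c_j\in\mathbb R$ be finite families with $|u_i-u_j|\le|v_i-v_j|$ for all $i,j$. Then*
$$\mathbb E\max_je^{\langle G,u_j\rangle-|u_j|^2/2+c_j}\le\mathbb E\max_je^{\langle G',v_j\rangle-|v_j|^2/2+c_j}.$$

*Proof.* For $\beta>1$ let $F(s)=(\sum_je^{\beta s_j})^{1/\beta}$. Its partial derivatives satisfy $F_{ij}\le0$ for $i\ne j$. Also $\sum_jF_j=F$, so $\sum_jF_{ij}=F_i$. Put
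$$s_j(t)=\sqrt{1-t}\,\langle G,u_j\rangle+\sqrt t\,\langle G',v_j\rangle-\tfrac12\big((1-t)|u_j|^2+t|v_j|^2\big)+c_j$$
and $D_{ij}=\langle v_i,v_j\rangle-\langle u_i,u_j\rangle$. The derivatives of $F$ grow at most exponentially, so Gaussian integration by parts gives, for $0<t<1$,
$$\frac d{dt}\mathbb EF(s(t))=\frac12\sum_{i,j}D_{ij}\mathbb EF_{ij}-\frac12\sum_iD_{ii}\mathbb EF_i=-\frac14\sum_{i\ne j}(D_{ii}+D_{jj}-2D_{ij})\,\mathbb EF_{ij}.$$
The bracket equals $|v_i-v_j|^2-|u_i-u_j|^2\ge0$. Hence $\mathbb EF(s(0))\le\mathbb EF(s(1))$. Let $\beta\to\infty$. ∎

**Lemma A.2.** *Let $g:\mathbb R^m\to\mathbb R^k$ be $L$-Lipschitz, $1\le p\le2$ and $\lambda>0$. For every $y$,*
$$\int_{\mathbb R^k}e^{-\lambda d_g(x,y)^p}dx\le(1+L^2)^{\min(k,m)/2}\int_{\mathbb R^k}e^{-\lambda|x|^p}dx .$$
*The last integral equals $\omega_k\Gamma(1+k/p)\lambda^{-k/p}$.*

*Proof.* The bound with exponent $k/2$ follows from (2) by a change of variables. We prove it with exponent $m/2$.

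First let $p=2$. Translating and dilating the graph preserves $L$, so we may take $y=0$ and $\lambda=1/2$. Apply Lemma A.1 with $u_j=g(z_j)$, $v_j=Lz_j$ and $c_j=-|z_j|^2/2$, along finite sets increasing to a dense subset of $\mathbb R^m$. Monotone convergence gives
$$\begin{aligned}(2\pi)^{-k/2}\int e^{-d_g(x,0)^2/2}dx&=\mathbb E\sup_ze^{\langle G,g(z)\rangle-|g(z)|^2/2-|z|^2/2}\\&\le\mathbb E\sup_ze^{L\langle G',z\rangle-(1+L^2)|z|^2/2}\\&=\mathbb E\exp\frac{L^2|G'|^2}{2(1+L^2)}=(1+L^2)^{m/2}.\end{aligned}$$

For $p<2$, the function $s\mapsto e^{-\lambda s^{p/2}}$ is the Laplace transform of a positive stable law. It is therefore a mixture of the functions $e^{-\tau s}$ with $\tau>0$. Integrate the case $p=2$ against this mixture. ∎

**Proof of Theorem 4.1.** We may assume that $L=\operatorname{Lip}(f)$ and $W=W(f)$ are finite. The map $g=\Pi f$ is $L$-Lipschitz, and $d_g(\Pi x,y)\le d_f(x,y)$. Non-negativity of relative entropy gives
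$$h(\Pi X|Y=y)\le\lambda\,\mathbb E[d_g(\Pi X,y)^p\mid Y=y]+\log\int e^{-\lambda d_g(x,y)^p}dx .$$
Average over $y$, and use (2) and Lemma A.2:
$$h(\Pi X|Y)\le\lambda W^p-\frac kp\log\lambda+\log\big(\omega_k\Gamma(1+k/p)\big)+\frac{\min(k,m)}2\log(1+L^2).$$
This holds for all $\lambda>0$, so $W>0$. The choice $\lambda=k/(pW^p)$ gives $(\Delta/W)^k\le(1+L^2)^{\min(k,m)/2}$, which is the claim. For (3), take $\Pi=I$ and use $\omega_n\Gamma(1+n/2)=\pi^{n/2}$. ∎

**Proof of Proposition 4.5.** Assume that $\beta=P_Y(A)>0$ and $W=W(f)<\infty$. Let $g$ be an $L$-Lipschitz extension of $\Pi f|_A$. Couple $(X,Y)$ optimally with $(f(Y'),Y')$. On the event $E=\{Y'\in A\}$, the distance between these pairs is at least $d_g(\Pi X,Y)$. By Jensen's inequality and Lemma A.2,
$$\beta e^{-\lambda W^p/\beta}\le\mathbb E\big[\mathbf 1_Ee^{-\lambda d_g(\Pi X,Y)^p}\big]\le e^{-h_\infty}(1+L^2)^{\min(k,m)/2}\,\omega_k\Gamma(1+k/p)\,\lambda^{-k/p}.$$
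Again $W>0$, and we take $\lambda=k\beta/(pW^p)$. ∎

## B. Proof of the Lower Bound in Theorem 4.2

We use the following theorem of Csikós (1998); see also Theorem 1 of Bezdek and Connelly (2002). *If finitely many balls in Euclidean space move smoothly, and all distances between their centers are non-decreasing, then the volume of their union does not decrease.*

**Lemma B.1.** *Let $f:\mathbb R^m\to\mathbb R^n$ be $L$-Lipschitz and let $S$ be a cube of side $s$. The open $t$-neighborhood of $\{(f(y),y):y\in S\}$ has volume at most $\omega_nt^n(\sqrt{1+L^2}\,s+2t)^m$.*

*Proof.* For $0\le\theta\le\pi/2$, move the point indexed by $y$ to
$$\big(\cos\theta\,f(y),\ \sqrt{1+L^2\sin^2\theta}\;y\big).$$
The squared distance between the points indexed by $y$ and $z$ is its initial value plus $\sin^2\theta\,(L^2|y-z|^2-|f(y)-f(z)|^2)$. This is non-decreasing in $\theta$.

At the end, all points lie in $\{0\}\times\sqrt{1+L^2}\,S$, whose $t$-neighborhood satisfies the stated bound. Apply Csikós's theorem to finite sets increasing to a dense subset of $S$. ∎

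**Proof of (4).** Put $\varepsilon=L^{-m/n}$. We may assume that the lower limit is finite. Choose a sequence $L\to\infty$ and $L$-Lipschitz maps $f_L$ along which $W(f_L)^p/\varepsilon^p$ tends to it. Then $P_{f_L}\to P$ weakly.

Let $\Theta_L$ be the image of Lebesgue measure under $y\mapsto(f_L(y),y)$. After passing to a subsequence, $\Theta_L\to\Theta$ vaguely. We may also assume that $\mathbf 1\{d_{f_L}<t\varepsilon\}\to\chi_t$ weak-$*$ in $L^\infty(\mathbb R^{n+m})$ for every rational $t>0$.

We claim that $p_Y(y)\,\Theta=P$. For continuous, compactly supported $\varphi$,
$$\int\varphi\,p_Y\,d\Theta_L=\int\varphi\,dP_{f_L}\longrightarrow\int\varphi\,dP .$$
The $y$-marginals of $\Theta_L$ and $\Theta$ are at most Lebesgue measure. Replacing $p_Y$ by a continuous $g$ therefore changes the integral against either measure by at most $\|\varphi\|_\infty\|p_Y-g\|_1$. So the left side also tends to $\int\varphi\,p_Y\,d\Theta$, which proves the claim.

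Partition $\mathbb R^m$ into cubes of side $s=\sqrt\varepsilon/L$. The $t\varepsilon$-neighborhood of the graph over one cube has diameter $O(\sqrt\varepsilon)$. By Lemma B.1 and $\varepsilon^nL^m=1$, its volume is at most $(1+o(1))\,\omega_nt^ns^m$. For $\varphi\ge0$, summing over the cubes and using uniform continuity gives
$$\int\varphi\,\mathbf 1\{d_{f_L}<t\varepsilon\}\,dx\,dy\le\omega_nt^n\int\varphi\,d\Theta_L+o(1).$$
Hence $\chi_t\,dx\,dy\le\omega_nt^n\,\Theta$. Multiplying by $p_Y$ shows that $\chi_t\le\min(1,\omega_nt^np_{X|Y})$ holds $P$-almost everywhere. Since $p_{X,Y}\in L^1$, we obtain
$$\liminf\ \mathbb P\big(d_{f_L}(X,Y)\ge t\varepsilon\big)\ \ge\ \mathbb E\big(1-\omega_nt^np_{X|Y}(X|Y)\big)_+ .$$
This extends to all $t>0$ by monotonicity. By (2) and Fatou's lemma,
$$\lim\frac{W(f_L)^p}{\varepsilon^p}\ge\mathbb E\int_0^\infty pt^{p-1}\big(1-\omega_nt^np_{X|Y}(X|Y)\big)_+dt=\frac{\omega_n^{-a}Z}{1+a}.\qquad∎$$

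## C. Proof of the Upper Bound in Theorem 4.2

Our estimator sweeps out parallel $m$-dimensional sheets at full speed $L$. The sheets are placed along a good lattice in the remaining $n$ directions of $\mathbb R^{n+m}$. A cruder map handles the small leftover mass.

Put $n'=n-m$, so that $n'>m$, and let $c_+=\omega_n^{-a}\pi a/\sin\pi a$. Fix $q$ with $p<q<n/m-1$. Constants $C$ depend only on $n,m,p,q$ and the model. Boxes are axis-parallel, and half-open when they form a partition. We use $W_p$ for finite measures of equal mass, and recall that $W_p^p$ is subadditive under sums of measures.

**Lemma C.1.** *For a prime $N$ and an integer $n'\times m$ matrix $H$, let*
$$\Lambda=\{(Hj/N+z,\ j/N):j\in\mathbb Z^m,\ z\in\mathbb Z^{n'}\}.$$
*This lattice contains $\mathbb Z^n$ and has covolume $N^{-m}$. One can choose $H=H_N$ so that, as $N\to\infty$,*
$$\int_{[0,1]^n}\operatorname{dist}(u,\Lambda)^p\,du\le(c_++o(1))N^{-am}.$$

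*Proof.* The first assertion is immediate from the definition. Choose $H$ and $v\in\mathbb F_N^{n'}$ independently and uniformly modulo $N$. Shifting $\Lambda$ by $(v/N,0)$ does not change the integral. On the torus $\mathbb R^n/\mathbb Z^n$, the shifted points are $((Hj+v)/N,j/N)$ for $j\in\mathbb F_N^m$. The vectors $Hj+v$ are uniform and pairwise independent.

Fix $u$ and $0<t\le1/4$. Let $J$ count the shifted points within distance $t+\sqrt n/N$ of $u$. For large $N$, this ball contains at least $\omega_n(tN)^n$ distinct points of the grid of mesh $1/N$. Hence $\mathbb EJ\ge\omega_nN^mt^n$.

Pairwise independence gives $\mathbb EJ^2\le\mathbb EJ+(\mathbb EJ)^2$. By Cauchy–Schwarz,
$$\mathbb P(J=0)\le(1+\omega_nN^mt^n)^{-1}.$$
Distances on the torus are at most $\sqrt n$, so
$$\mathbb E\big(\operatorname{dist}-\sqrt n/N\big)_+^p\le\int_0^\infty\frac{pt^{p-1}\,dt}{1+\omega_nN^mt^n}+O(N^{-m})=c_+N^{-am}+O(N^{-m}).$$
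Average over $u$, and use $a<1$ and $1/N=o(N^{-m/n})$. Some $H$ does at least as well as the average. ∎

**Lemma C.2.** *Write $[s]=\{0,\dots,s-1\}$. For every integer $\alpha\ge1$ there is a bijection $[\alpha^{n'}]^m\to[\alpha^m]^{n'}$ that is $4^{mn'}$-Lipschitz in the maximum norm.*

*Proof.* For positive integers $w\le v$, consider the map $[\alpha v]\times[w]\to\mathbb Z_v\times\mathbb Z_{\alpha w}$ given by
$$(s,t)\mapsto\big(s\bmod v,\ \ (t+\lfloor sw/v\rfloor)\bmod\alpha w\big).$$
If $s=s_0+jv$, the second coordinate is $\lfloor s_0w/v\rfloor+t+jw$, so the map is a bijection. It is 2-Lipschitz for the cyclic metrics. A cycle $\mathbb Z_v$ has a 2-Lipschitz bijection onto $[v]$: list the even numbers upwards and then the odd numbers downwards. This gives a 4-Lipschitz bijection $[\alpha v]\times[w]\to[v]\times[\alpha w]$.

View the source as an $n'$-dimensional box whose sides are powers of $\alpha$, with exponents $(n',\dots,n',0,\dots,0)$. These exponents have average $m$. While they are not all equal, use the bijection above to move one unit from an exponent above $m$ to an exponent below $m$. At most $mn'$ moves are needed. ∎

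**Lemma C.3.** *Let $R\subset\mathbb R^m$ be a box with sides at most $r$. Let $\lambda\le P_Y$ be a measure on $R$, and let $\mu$ be a measure of the same mass on $[-M,M]^n$. For every $L>0$ there is an $L$-Lipschitz map $g:\mathbb R^m\to[-M,M]^n$ with*
$$W_q(g_\#\lambda,\mu)^q\le C\,r^mM^q\,\big(M/(Lr)\big)^{qm/n'} .$$

*Proof.* By scaling, assume that $r=M=1$ and that $\lambda$ has density at most 1. If $L\le1$, take $g=0$. Otherwise let $J\ge0$ be the largest integer with $2^{Jn'/m}\le L$.

Bisect all pieces of $[-1,1]^n$ repeatedly, cycling through the $n$ axes. In parallel, cut all pieces of $R$ in two, cycling through the $m$ axes. Since $\lambda$ has a density, the cuts can be placed so that corresponding pieces have equal masses.

After $jn$ rounds, let $g_j$ send each piece of $R$ to the center of its partner cube, and let $g_j=0$ outside $R$. Then $g_0=0$ and $W_q(g_{J\#}\lambda,\mu)\le C2^{-J}$. The differences $u_j=g_j-g_{j-1}$ satisfy $|u_j|\le C2^{-j}$.

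The number of pieces met by a line parallel to an axis can increase only in the rounds that cut that axis, and then it at most doubles. So $u_j$ has at most $2^{\lceil jn/m\rceil}+1$ jumps on such a line. Translating one coordinate at a time gives
$$\|u_j(\cdot+z)-u_j\|_{L^q(\mathbb R^m)}^q\le C\,2^{-jq}\,2^{jn/m}|z| .$$

Let $\theta=(n/m-1-q)/2>0$, and mollify $u_j$ at radius $t_j=C_12^{-j}2^{\theta(J-j)}/L$. The result $\tilde u_j$ has Lipschitz constant at most $C2^{-j}/t_j$. Thus $g=\sum_{j=1}^J\tilde u_j$ is $L$-Lipschitz if $C_1$ is a large enough constant. Moreover,
$$\|\tilde u_j-u_j\|_q^q\le C\,2^{2\theta j}2^{\theta(J-j)}/L\le C\,2^{-\theta(J-j)}2^{-Jq}.$$
Summing gives $\|g-g_J\|_q\le C2^{-J}\le CL^{-m/n'}$. Finally, project $g$ onto $[-1,1]^n$. ∎

**Proof of (5).** Fix $\eta,\zeta\in(0,1/4)$. We choose a mesh $b$, then an odd prime $N$, and then let $L\to\infty$. The symbols $o$ and $O$ refer to this last limit and may depend on all earlier choices. Put $\varepsilon=L^{-m/n}$.

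**Step 1: Reduction to product pieces.** Let $V(x,y)=(1+|x|+|y|)^s$ with $s=(2q+m+2)p/(q-p)$. Consider grid cubes $B\subset\mathbb R^n$ and $K\subset\mathbb R^m$ of side $b\le1$, within distance $1/b$ of the origin. Keep the pair $(B,K)$ if
$$0<\sup_Kp_Y\le(1+\zeta)\inf_Kp_Y\qquad\text{and}\qquad\rho_{BK}:=\frac{\inf_{B\times K}p_{X,Y}}{\sup_Kp_Y}>0 .$$
Let $P_{BK}$ have density $\rho_{BK}\,p_Y(y)$ on $B\times K$. Then $P_0=P-\sum P_{BK}$ is non-negative.

By regularity, the density of $P_0$ tends to zero almost everywhere as $b\to0$. By dominated convergence we can fix $b$ with $\int V\,dP_0\le\zeta$. Since $\rho_{BK}\le p_{X|Y}$ on $B\times K$ and $a<1$,
$$\sum_B\rho_{BK}b^n\le1\ \text{ for each }K,\qquad\sum_{B,K}\|P_{BK}\|\,\rho_{BK}^{-a}\le Z, \tag{6}$$
where $\|\cdot\|$ denotes total mass.

**Step 2: Replacing each piece by sheets.** Take $\Lambda$ from Lemma C.1. To each point $(c,v)\in\Lambda$ attach the measure $\delta_c\otimes\mathrm{Leb}|_S$, where $S\subset\mathbb R^m$ is the cube of side $1/N$ centered at $v$. Let $\sigma$ be the sum of these measures. Each has mass $N^{-m}$, so it can be coupled independently with Lebesgue measure on the Voronoi cell of $(c,v)$.

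The sum of these couplings is a coupling $\Xi$ of $\sigma$ with Lebesgue measure. It moves points a bounded distance, and it is invariant under integer translations and under negation. Since $1/N=o(N^{-m/n})$ as $N\to\infty$, its $p$-cost per unit cell is at most $(c_++\zeta)N^{-am}$ for large $N$.

Let $E_z=z+[-\frac12,\frac12)^n$ for $z\in\mathbb Z^n$. The boundaries of these cells are $\sigma$-null because $N$ is odd. Negating and then translating by $z+z'$ shows that
$$\Xi(E_z\times E_{z'})=\Xi(E_{z'}\times E_z). \tag{7}$$

Fix a pair $(B,K)$. Write $\rho=\rho_{BK}$ and $B=B_1\times B'\subset\mathbb R^m\times\mathbb R^{n'}$. Let $\ell=b/\alpha^m$, where $\alpha$ is the largest integer for which
$$\ell^n\ge\frac{(1+\zeta)N^m}{\rho L^m}. \tag{8}$$
The ratio of the two sides tends to 1, so $\ell$ is of order $\varepsilon$.

Dilate the construction by $\ell$, multiply masses by $\ell^n$, and translate it so that $B'\times K$ is a union of cells. Call the results $\sigma_\ell$ and $\Xi_\ell$, and define
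$$\nu_{BK}=\rho\,\mathrm{Leb}|_{B_1}\otimes\big(p_Y(y)\,\sigma_\ell|_{B'\times K}\big).$$
Within each cell, $p_Y\sigma_\ell$ and $p_Y\mathrm{Leb}$ have the same $y$-marginal. Hence so do $\nu_{BK}$ and $P_{BK}$.

To couple $p_Y\sigma_\ell$ with $p_Y\mathrm{Leb}$ on $B'\times K$, start with the partial coupling
$$\sum_{E,E'}\min\Big(\inf_Ep_Y,\ \inf_{E'}p_Y\Big)\,\Xi_\ell|_{E\times E'},$$
summed over cells in $B'\times K$. By (7), it uses equal amounts of the two measures in every cell. The unused mass tends to zero, because $\Xi_\ell$ has range $O(\ell)$ and $p_Y$ is bounded and continuous almost everywhere. Match this mass within cells, at cost $o(\ell^p)$. Leaving the $B_1$ coordinates fixed, we obtain
$$W_p(\nu_{BK},P_{BK})^p\le\|P_{BK}\|(c_++\zeta)N^{-am}\ell^p+o(\varepsilon^p).$$
The measure $\nu=P_0+\sum\nu_{BK}$ has $y$-marginal $P_Y$. By (6) and the choice of $\ell$,
$$W_p(\nu,P)^p\le\big((c_++\zeta)(1+\zeta)Z+o(1)\big)\varepsilon^p. \tag{9}$$

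**Step 3: Sweeping the sheets.** For a pair $(B,K)$, Step 2 tiles $K$ by cubes $S$ of side $\ell/N$. The $x$-marginal of $\nu_{BK}$ restricted to $\mathbb R^n\times S$ is $\rho\,\ell^{n'}P_Y(S)\,\tau_S$. Here $\tau_S$ is the product of $\mathrm{Leb}|_{B_1}$ with counting measure on a translate of $\ell\,[\alpha^m]^{n'}$.

Call a cube $D\subset K$ of side $\alpha^{n'}b/L$ a *block*, and divide it into subcubes of side $b/L$. Given $S$, define $\Phi:D\to B$ as follows.

- The first $m$ coordinates are triangle waves of slope $\pm L$ that map every subcube onto $B_1$.
- The last $n'$ coordinates are constant on each subcube. They run through the grid of $\tau_S$ according to Lemma C.2.

Then $\Phi_\#\mathrm{Leb}|_D=L^{-m}\tau_S$. By (8) and the condition on $K$,
$$\Phi_\#(P_Y|_D)\le\rho\,\ell^{n'}P_Y(S)\,\tau_S,\qquad|D|=(1-o(1))\frac{\rho b^n}{1+\zeta}|S| . \tag{10}$$

Refine the $b$-grid of $\mathbb R^m$ into cubes $Q$ of side $r=(1+o(1))\eta\varepsilon$, with centers $y_Q$. By (6), each $Q\subset K$ contains disjoint parallel layers of relative volumes $\rho_{BK}b^n$, one for each $B$.

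The ratio of the side of $S$ to $r$ tends to a constant times $N^{m/n-1}$, and blocks are no larger than $S$. We can therefore fix $N$ so large that two things hold for all pairs and all large $L$. The cube $Q$ contains at least $(1-\zeta)|Q|/|S|$ of the cubes $S$, and the layer of $B$ has room for that many disjoint blocks.

Place these blocks, assign them to distinct cubes $S\subset Q$, and set $F=\Phi$ on each. There are $O(1)$ blocks in each $Q$. By (10), the blocks belonging to $B$ have total $P_Y$-mass at least $(1-4\zeta)\,\nu_{BK}(\mathbb R^n\times Q)$.

For every $Q$, let $\lambda_Q$ be the restriction of $P_Y$ to $Q$ minus its blocks. Let $\mu_Q$ be the $x$-marginal of $\nu|_{\mathbb R^n\times Q}$ minus the measures $\Phi_\#(P_Y|_D)$ of its blocks. By (10), $\mu_Q\ge0$. It has the same mass as $\lambda_Q$, because $\nu$ has $y$-marginal $P_Y$. Since $V$ varies by a bounded factor on unit cubes,
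$$\sum_Q\int V(x,y_Q)\,d\mu_Q(x)\le C\int V\,dP_0+C\zeta\int V\,dP\le C\zeta . \tag{11}$$

**Step 4: The leftover mass.** Fix $\kappa>0$ with $\kappa(p+m+3)<q-p$. Let $M=2^I$ be within a factor two of $\varepsilon^{-\kappa}$.

For each $Q$ meeting $[-M,M]^m$, split $\mu_Q$ over $[-1,1]^n$ (index $i=0$), the shells $2^{i-1}<|x|_\infty\le2^i$ for $1\le i\le I$, and the exterior. Let $w_{Q,i}$ be the mass with index $i$. Cut $Q$ into slabs with matching $\lambda_Q$-masses.

On slab $i$, outside the blocks, let $F$ be the map of Lemma C.3 with range $[-2^i,2^i]^n$. Set $F=0$ wherever it is still undefined. For large $L$, this last choice costs at most
$$\mathbb E\big[|X|^p;\ \max(|X|_\infty,|Y|_\infty)>M\big],$$
which is $o(\varepsilon^p)$ because all moments are finite.

We have $n/n'\le2$ and $(Lr)^{-m/n'}\le2\varepsilon/\eta$. By Lemma C.3 and Hölder's inequality, the total $p$-cost of the slabs is at most
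$$C(\varepsilon/\eta)^p\sum_{Q,i}w_{Q,i}^{1-p/q}\,(r^m2^{2qi})^{p/q}.$$
Put $A_{Q,i}=2^{(2q+1)i}(1+|y_Q|)^{m+1}$. On shell $i$ we have $A_{Q,i}^{p/(q-p)}\le CV(x,y_Q)$. By Hölder's inequality and (11), the sum is at most
$$\Big(\sum_{Q,i}w_{Q,i}A_{Q,i}^{p/(q-p)}\Big)^{1-p/q}\Big(\sum_{Q,i}\frac{r^m2^{2qi}}{A_{Q,i}}\Big)^{p/q}\le C\zeta^{1-p/q}.$$

We have now coupled the $x$-marginals of $\nu$ and $P_F$ over each $Q$, with the blocks costing nothing. Extend these to couplings of the joint measures over $Q$. The $y$-coordinate moves by at most $\sqrt m\,r$, so
$$W_p(\nu,P_F)\le\big(\sqrt m\,\eta+C\eta^{-1}\zeta^{1/p-1/q}+o(1)\big)\varepsilon . \tag{12}$$

**Step 5: Removing the jumps.** By Lemma C.2, the last $n'$ coordinates of $\Phi$ differ by $O(\varepsilon)$ between touching subcubes. Extend them outside the block by nearest-point projection, mollify at radius $\sqrt\varepsilon\,b/L$, and restrict back to the block. Their Lipschitz constant becomes $O(\sqrt\varepsilon L)$. They change by $O(\varepsilon)$, and only on a fraction $O(\sqrt\varepsilon)$ of the block. The resulting map $\tilde F$ therefore satisfies $\|\tilde F-F\|_{L^p(P_Y)}=o(\varepsilon)$.

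Let $\Sigma$ be the union of the boundaries of all blocks, all slabs, and all cubes $Q$ meeting $[-M,M]^m$. Off $\Sigma$, the map $\tilde F$ is locally $(1+o(1))L$-Lipschitz, and $|\tilde F|\le\sqrt nM$. With $t=M^2/L$, define
$$f(y)=\tilde F(y)\,\min\big(1,\operatorname{dist}(y,\Sigma)/t\big).$$
Along a segment that avoids $\Sigma$, the slope of $f$ is at most $(1+o(1))L+\sqrt nM/t$. If the segment from $y$ to $y'$ meets $\Sigma$, then $|f(y)|+|f(y')|\le(\sqrt nM/t)|y-y'|$. Since $M/t=o(L)$, we get $\operatorname{Lip}(f)\le(1+o(1))L$.

Note that $1/(L\varepsilon)=\varepsilon^{n/m-1}\le\varepsilon^q$, so $t=o(r)$. The set $\Sigma$ consists of the boundaries of $O(M\cdot(M/r)^m)$ boxes with sides at most $r$. Its $t$-neighborhood thus has probability $O(M^{m+1}t/r)=O(M^{m+3}\varepsilon^q)$. By the choice of $\kappa$,
$$\mathbb E|f(Y)-\tilde F(Y)|^p=O(M^{p+m+3}\varepsilon^q)=o(\varepsilon^p).$$

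Combining this with (9) and (12),
$$\limsup_{L\to\infty}\frac{W(f)}\varepsilon\le\big((c_++\zeta)(1+\zeta)Z\big)^{1/p}+\sqrt m\,\eta+C\eta^{-1}\zeta^{1/p-1/q}.$$
Running the construction with $(1-\eta)L$ in place of $L$ makes $f$ admissible for $\mathcal W_p(L)$ when $L$ is large. This multiplies the bound by $(1-\eta)^{-m/n}$. Let $\zeta\to0$ and then $\eta\to0$. ∎

## D. Remaining Proofs

For a regular model and $0<a<1$, the quantity $\mathbb E[p_{X|Y}(X|Y)^{-a}]$ is finite. Indeed, Hölder's inequality gives
$$\int p_{X|Y}(x|y)^{1-a}dx\le C_a\,\mathbb E\big[(1+|X|)^{(n+1)a/(1-a)}\mid Y=y\big]^{1-a},$$
and the right side is $P_Y$-integrable.

**Proof of Corollary 4.3.** By Proposition 4.6, $L^*(\gamma)\to\infty$ as $\gamma\to0$. Inverting (4) and (5) shows that all limit points of $\omega_n\gamma^nL^*(\gamma)^m/Z^{1/a}$ lie in
$$\big[(1+a)^{-1/a},\ (\pi a/\sin\pi a)^{1/a}\big].$$
The left endpoint is at least $1/e$. The right endpoint increases with $a$, because $\log(\pi a/\sin\pi a)$ is a power series with non-negative coefficients and no constant term. Since $m\ge2$ forces $a<1/2$, this endpoint is at most $\pi^2/4<e$. Use $Z^{1/a}=e^{h_{1-a}(X|Y)}$ and take $m$-th roots. ∎

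**Proof of Theorem 4.4.** Applying $L$-Lipschitz estimators to disjoint groups of copies gives an $L$-Lipschitz estimator, and the squared costs of product couplings add. Hence $\mathcal W_2^{(T)}(L)^2$ is subadditive in $T$. By Fekete's lemma, $\mathcal D(L)$ exists and equals $\inf_T\mathcal W_2^{(T)}(L)^2/T$.

The product model has the same entropy power. So (3) gives $\mathcal D(L)\ge n\,\mathcal N(X|Y)(1+L^2)^{-m/n}$.

The product model is also regular. With $a=2/(nT)$, inequality (5) gives, for every $T$,
$$\limsup_{L\to\infty}L^{2m/n}\mathcal D(L)\le\frac{\pi a}{\sin\pi a}\cdot\frac{\omega_{nT}^{-2/(nT)}}T\cdot\Big(\mathbb E\big[p_{X|Y}(X|Y)^{-a}\big]\Big)^T .$$
Let $T\to\infty$. The first factor tends to 1. The second tends to $n/(2\pi e)$ by Stirling's formula. The third tends to $e^{2h(X|Y)/n}$, because finite $L^a$ means decrease to the geometric mean as $a\downarrow0$. ∎

**Proof of Proposition 4.6.** By the triangle inequality and (2),
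$$\Delta_0\le2\,(\mathbb E|X-f(Y)|^p)^{1/p}\le2\,(1+\operatorname{Lip}(f))\,W(f),$$
which is the first claim.

Now let $W(f_j)\to0$, and let $u,v$ be bounded and continuous. Then
$$\mathbb E[\psi(Y)v(f_j(Y))]\to\mathbb E[\psi(Y)v(X)]$$
for bounded continuous $\psi$. By approximation in $L^1(P_Y)$, this also holds for $\psi(Y)=\mathbb E[u(X)|Y]$. Thus $(X,f_j(Y))\to(X,X')$ in law, and $\liminf_j\mathbb E|X-f_j(Y)|^p\ge\Delta_0^p$. Together with (2), this gives the second claim.

For sharpness, let $X$ and $Y$ be independent and uniform on $[0,1]^n$ and $[0,1]^m$, with $n\le m$. For a positive integer $L$, set $f(y)_i=\operatorname{dist}(Ly_i,2\mathbb Z)$ for $i\le n$. Obtain $Y'$ by moving each of the first $n$ coordinates of $Y$ within its interval of the $1/L$-grid, so that $f(Y')=X$.

Then $Y'$ is uniform and $|Y-Y'|=|f(Y)-X|/L$. Since $f(Y)$ is an independent copy of $X$, we get $L\,W(f)\le\Delta_0$. ∎
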